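# Extremal minimax solutions of nearly square linear systems

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $A$ be a real $m\times n$ matrix of rank $n<m$ and let $b\in\mathbb R^m$. The deviation of the system $Ax=b$ and its set of minimax solutions are

$$\rho:=\min_x\|Ax-b\|_\infty,\qquad T:=\{x\mid \|Ax-b\|_\infty=\rho\}.$$

A *cadre* is a minimal linearly dependent set of rows of $A$. It is *maximal* if its subsystem already has deviation $\rho$. De Jong [1] proved that $T$ has dimension $n-k$ when there is exactly one maximal cadre and this has $k+1$ rows. He also characterized the extremal vectors (vertices) of $T$, and showed that there are $2^{n-k}$ of them if $m=n+1$. For larger $m$ he left their number between $n-k+1$ and $\binom{m-k-1}{n-k}2^{n-k}$.

We sharpen this description of $T$ by finding how many extremal vectors, and how many faces of each dimension, it can have. Assume $k<n$ and $m\ge n+2$, and put

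$$d:=n-k,\qquad s:=m-n-1,\qquad N:=d+s.$$

Let $F_j(N,s)$ be the largest possible number of $j$-dimensional faces of $T$, and let $\omega_r$ be the volume of the unit ball of $\mathbb R^r$. We prove that

$$F_0(N,s)=G(N,s)\,e^{O(s(s/N)^{1/9})},\qquad G(N,s):=2^N\omega_s\Big(\frac{\omega_{s-1}}{\omega_s}\Big)^s\Big(\frac N{2\pi s}\Big)^{s/2}.\tag{A}$$

The implied constant is absolute, so $s$ may grow with $N$. Thus $F_0\sim G$ if $s=o(N^{1/10})$, and

$$F_0(N,s)=2^N\Big(\frac{(e+o(1))N}{2\pi s}\Big)^{s/2}\quad\text{whenever } s\to\infty,\ s=o(N).$$

For $0\le j\le d$ put $\ell:=s+j$, and let $\gamma_s(R)$ be the standard Gaussian measure of the centred ball of radius $R$ in $\mathbb R^s$. We also prove, again with an absolute constant, that

$$F_j(N,s)=2^{N-\ell}\binom N\ell\,\frac{\ell!}{(\ell-s)!\,\ell^s}\;\gamma_s\Big(\ell\sqrt{\tfrac2{\pi N}}\Big)\,e^{O(1+s(s/N)^{1/25})}.\tag{B}$$

The set $T$ is a section of the $N$-cube by a flat of codimension $s$. For $s=1$, O'Neil [2] found $F_0$ exactly. For flats through the centre, the question is polar to the upper bound problem for centrally symmetric polytopes, surveyed in [3]. The best published upper bound known to us in our range is that of Adin and Stanley (see [3]), which Novik and Zheng [4] showed to be attained by simplicial spheres. Lower bounds come from random flats [5, 6]. These bounds differ by a factor exponential in $s$.

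Formulas (A) and (B) also hold for central flats. By [7], the Adin–Stanley bound is not attained by centrally symmetric polytopes when $s\ge2$ and $d$ is large. We show that their number of facets is at most $C\cdot0.8^s$ times that bound, provided that $s/N$ is below a small absolute constant. When $s/N$ stays away from zero, however, (A) and (B) do not give the exact exponential rate. The exchange algorithms of [1] are not considered here.

**1.** This section collects the tools. The letters $C,c$ denote positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are absolute too. We write

$$\sigma:=s/N,\qquad L:=\log(1/\sigma),$$

and call $\sigma$ *small* if it is below a suitable absolute constant.

**1.1.** We begin with sections of the cube.

**1.1.1. Definition.** For an $s\times N$ matrix $W$ of rank $s$, with columns $w_j$, and for $z\in\mathbb R^s$, let

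$$Q(W,z):=\{y\in[-1,1]^N\mid Wy=z\}.$$

Its number of $j$-faces is $f_j$. The maximum of $f_j$ is $F_j(N,s)$, and the maximum subject to $z=0$ is $F_j^c(N,s)$. Theorem 2.1.1 will show that this agrees with the introduction.

The pair $(W,z)$ is *generic* if $Q(W,z)$ is nonempty, any $s$ columns of $W$ are independent, and the flat $Wy=z$ meets no face of the cube of dimension less than $s$.

For a generic pair, the inequalities that are tight at a point of $Q$ are independent on the flat. Hence the flat meets the open cube and $Q$ is a simple $d$-polytope. Its $j$-faces correspond bijectively to the $(s+j)$-faces of the cube that the flat meets.

**1.1.2. Lemma.**

(i) $F_j(N,s)$ is attained by a generic pair.

(ii) $F_j^c(N,s)\ge2F_j(N-1,s)$ for $j<d$.

**Proof.** (i) Face numbers of polytopes are lower semicontinuous in the Hausdorff metric [8, §5.3]. As $\theta\uparrow1$, the polytope $Q(W,\theta z)\supset\theta Q(W,z)$ tends to $Q(W,z)$, and its flat meets the open cube. Near such a flat, $Q$ depends continuously on $(W,z)$ and generic pairs are dense.

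(ii) The faces $y_N=\pm1$ of $Q((W\,|-z),0)$ are disjoint copies of $Q(W,z)$. ∎

**1.1.3. Definition.** Let $0<\mu<1$. Let $X_1,\dots,X_N$ be independent, each equal to $0$ with probability $\mu$ and otherwise a fair sign. Put $J:=\{j\mid X_j=0\}$. The *random face* of the cube is given by $y_j=X_j$ for $j\notin J$. The probability that it meets the flat $Wy=z$ is denoted by $P(\mu)$. Thus

$$P(\mu)=\mathbb P\Big(\sum_jX_jw_j\in z+\sum_{j\in J}[-w_j,w_j]\Big).$$

The next lemma is McMullen's count of faces, with the Dehn–Sommerville symmetry [9]. It allows us to count vertices by means of faces of much higher dimension, to which analytic estimates apply.

**1.1.4. Lemma.** Let $(W,z)$ be generic. Take a linear function that is constant on no edge of $Q$, and let $i(v)$ be the number of edges along which it increases from the vertex $v$. With $q:=(1+\mu)/(1-\mu)$,

$$f_j=\sum_v\binom{i(v)}j=\sum_v\binom{d-i(v)}j,\tag1$$

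$$f_0\le\sum_v\frac{q^{\,i(v)-d/2}+q^{\,d/2-i(v)}}2=\frac{2^d\,P(\mu)}{\mu^s(1-\mu^2)^{d/2}}.\tag2$$

**Proof.** Every face has one lowest vertex, and any $j$ rising edges at $v$ span a $j$-face with lowest vertex $v$. This gives the first sum in (1). Reversing the function gives the second. By the binomial theorem,

$$P(\mu)=\sum_jf_j\,\mu^{s+j}\Big(\frac{1-\mu}2\Big)^{d-j}=\mu^s2^{-d}\sum_v(1+\mu)^{i(v)}(1-\mu)^{d-i(v)}.$$

Average this with the same formula for the reversed function. ∎

**1.2.** Let $\alpha_r:=2\omega_{r-1}/(r\omega_r)$, where $\omega_0=1$. This is the mean of $|\theta_1|$ for $\theta$ uniform on the unit sphere of $\mathbb R^r$. Put

$$g_0:=1,\qquad g_r:=\omega_r\Big(\alpha_r\sqrt{rN/(8\pi)}\Big)^r,$$

so that $G(N,s)=2^Ng_s$. We have $\sqrt{2/\pi}\le\alpha_r\sqrt r\le1$. Stirling's formula gives $\alpha_r\sqrt r=\sqrt{2/\pi}\,(1+O(1/r))$, as well as $\omega_r\le(C/\sqrt r)^r$ and

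$$g_r\asymp\omega_r\Big(\frac N{4\pi^2}\Big)^{r/2}\asymp\frac1{\sqrt r}\Big(\frac{eN}{2\pi r}\Big)^{r/2},\qquad g_{r-1}\le C\sqrt{r/N}\,g_r.\tag3$$

Urysohn's inequality [10] states that a convex body in $\mathbb R^r$ has volume at most $\omega_rh^r$, where $h$ is the spherical mean of its support function. Chakerian and Filliman [11] bounded projections of cubes in this way. If $B(a)$ is the centred ball of radius $a$, the inequality gives

$$\operatorname{vol}\Big(\sum_j[-x_j,x_j]+B(a)\Big)\le\omega_r\Big(\alpha_r\sum_j|x_j|+a\Big)^r.\tag4$$

**1.2.1. Lemma.** Put $\gamma_0:=1$.

(i) $\gamma_r(aR)\le a^r\gamma_r(R)$ for $a\ge1$.

(ii) If $R=\beta\sqrt{2s/\pi}$ with $0<\beta\le2$, then $\gamma_r(R)\le(C/\beta)^{s-r}\gamma_s(R)$ for $0\le r\le s$.

(iii) Let $\sigma$ be small, and let $Y\in\mathbb R^r$ satisfy $\mathbb Ee^{\xi\cdot Y}\le e^{\nu|\xi|^2/2}$ for all $\xi$. Then $\mathbb P(|Y|^2>6L\nu p)\le\sigma^p$ for $p\ge r$.

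**Proof.** Part (i) follows by a change of variables.

For (ii), the ball $B(R)$ contains the product of an $r$-ball of radius $R\sqrt{r/s}$ and $s-r$ intervals $[-R/\sqrt s,R/\sqrt s]$. Each interval has Gaussian measure at least $c\beta$. By (i), the $r$-ball has measure at least $(r/s)^{r/2}\gamma_r(R)\ge e^{-(s-r)/2}\gamma_r(R)$.

For (iii), average the hypothesis over a Gaussian $\xi$ of covariance $I/(2\nu)$. This gives $\mathbb Ee^{|Y|^2/(4\nu)}\le2^{r/2}$, and Markov's inequality applies. ∎

**1.3.** The columns of $W$ may have very different lengths. We deal with this by a change of coordinates that is known in statistics as an M-estimator of scatter [12].

**1.3.1. Lemma.** Let any $s$ columns of $W$ be independent, and let $(N-s+1)\tau>s$. After an invertible linear transformation of $\mathbb R^s$,

$$\sum_j\phi_jw_jw_j^T=I,\qquad\phi_j:=\min(1,\tau/|w_j|^2).$$

At most $s/\tau$ columns then satisfy $|w_j|^2>\tau$.

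**Proof.** Let $\psi(x):=x$ for $x\le\tau$ and $\psi(x):=\tau+\tau\log(x/\tau)$ for $x>\tau$. For invertible $M$ put

$$\Phi(M):=\sum_j\psi(|Mw_j|^2)-\log\det M^TM.$$

Any $s$ columns form a basis. So at least $N-s+1$ columns satisfy $|Mw_j|\ge a\|M\|$, where $a>0$ depends only on $W$. Therefore

$$\Phi(M)\ge2\big((N-s+1)\tau-s\big)\log\|M\|-\text{const}.$$

Also $\Phi(M)\ge-\log\det M^TM$. Hence $\Phi$ attains a minimum, and the vanishing of its derivative there is the asserted identity for the vectors $Mw_j$. Taking traces gives the last statement. ∎

The next proof combines Fourier inversion with the Brascamp–Lieb inequality, following Ball [13] and Rudelson and Vershynin [14]. We need the inequality in this form [13]: if $u_j$ are unit vectors, $c_j>0$, $\sum c_ju_ju_j^T=I$ and $h_j\ge0$, then

$$\int\prod_jh_j(u_j\cdot\xi)^{c_j}\,d\xi\le\prod_j\Big(\int h_j\Big)^{c_j}.$$

**1.3.2. Lemma.** Let $\sigma$ be small and $\sigma\le\tau\le\sigma^{1/5}$. Let $x_j\in\mathbb R^r$ and $0<\phi_j\le1$ satisfy

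$$\sum_j\phi_jx_jx_j^T=I,\qquad c_j:=\phi_j|x_j|^2\le\tau.$$

Let $\varepsilon_j$ be independent, where $\varepsilon_j$ is a fair sign with probability $1-p_j$ and has an arbitrary law otherwise. Let $\zeta$ be an independent standard Gaussian vector. Then the density of

$$Y:=\sum_j\varepsilon_jx_j+\sqrt{\tau L}\,\zeta$$

is everywhere at most $(2\pi)^{-r/2}\exp\big(3r\sigma+L\sum_jp_jc_j\big)$.

**Proof.** Discard the zero vectors and put $\eta:=\tau L\in[\sigma,1]$. Condition on the set $D$ of indices that use the arbitrary law, and on their values. By Fourier inversion the conditional density is at most

$$(2\pi)^{-r}\int e^{-\eta|\xi|^2/2}\prod_{j\notin D}|\cos(\xi\cdot x_j)|\,d\xi.$$

Apply the Brascamp–Lieb inequality with $u_j=x_j/|x_j|$. For $j\in D$ take $h_j(t)=e^{-\eta t^2/2}$, whose integral is at most $\sqrt{2\pi}\,e^{L/2}$. For $j\notin D$ take

$$h_j(t)=e^{-\eta t^2/2}\,\big|\cos(|x_j|t)\big|^{1/c_j}\le\sum_{i\in\mathbb Z}\exp\Big(-\frac{\eta t^2}2-\frac{(t-i\pi/|x_j|)^2}{2\phi_j}\Big).$$

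Here we used $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$. Integrate term by term. Since $\eta\phi_j\le1$ and $|x_j|^2\le\tau/\phi_j$,

$$\frac1{\sqrt{2\pi}}\int h_j\le\sqrt{\phi_j}\sum_ie^{-\pi^2L\phi_ji^2/4}=\frac2{\sqrt{\pi L}}\sum_ie^{-4i^2/(L\phi_j)}.$$

The equality is Poisson summation. The last expression increases with $\phi_j$, and at $\phi_j=1$ the middle one is at most $1+3\sigma$.

As $\sum c_j=r$, the conditional density is at most $(2\pi)^{-r/2}\exp(3r\sigma+\frac L2\sum_Dc_j)$. Now average over $D$, using $e^{Lc_j/2}-1\le Lc_j$. ∎

**1.3.3. Corollary.** Suppose moreover that all $\phi_j=1$, that $\varepsilon_j=0$ for $j$ in a fixed set $J$, and that the other $\varepsilon_j$ are fair signs. If $\operatorname{vol}Z\le\omega_rR^r$, then

$$\mathbb P(Y\in Z)\le\gamma_r(R)\exp\Big(CL\sqrt\tau\Big(r+\sum_J|x_j|\Big)\Big).$$

**Proof.** Fix $y$ and reweight the probability space by $e^{y\cdot Y}/\mathbb Ee^{y\cdot Y}$. The denominator is at most $e^{(1+\eta)|y|^2/2}$. The variables stay independent, $\zeta$ is translated, and for $j\notin J$ the sign $\varepsilon_j$ acquires mean $\tanh(y\cdot x_j)$.

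So 1.3.2 applies to the new law, with $p_j=1$ on $J$ and $p_j\le|y\cdot x_j|$ elsewhere. By Cauchy–Schwarz,

$$\sum_jp_jc_j\le\sqrt\tau\sum_J|x_j|+\sqrt{\tau r}\,|y|.$$

Put $\delta:=L\sqrt\tau\le1/4$. Undoing the reweighting, we find that the density of $Y$ at $y$ is at most

$$(2\pi)^{-r/2}\exp\Big(-(1-2\delta)\frac{|y|^2}2+\delta r+\delta\sum_J|x_j|\Big).$$

This function decreases with $|y|$, so its integral over $Z$ is at most its integral over $B(R)$. Rescaling $y$ costs a factor $(1-2\delta)^{-r/2}$. ∎

**2.** This section identifies the possible sets $T$ and counts their extremal vectors.

**2.1.** If $\rho=0$, then $T$ is a point. Otherwise we have the following description.

**2.1.1. Theorem.** Let $A$ have rank $n$, let $\rho>0$, and let some maximal cadre have $k+1$ rows. Then $T$ is affinely isomorphic to some $Q(W,z)$ with $N=m-k-1$ and $s=m-n-1$.

Conversely, for every $k\ge0$, every generic $Q(W,z)$ arises in this way from a system with exactly one maximal cadre.

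**Proof.** The minimax solutions of the cadre form a flat of dimension $n-k$, on which its residuals are constant and of modulus $\rho$ [1, 2.2.1 and 2.3.1]. This flat contains $T$. Map it to $\mathbb R^N$ by the other residuals, divided by $\rho$. The map is injective because $A$ has rank $n$, and $T$ is the preimage of the cube.

For the converse, take two blocks of equations in separate unknowns. The first has the $k+1$ residuals

$$1+x_1,\ \dots,\ 1+x_k,\ 1-x_1-\dots-x_k.$$

It is a cadre with deviation $1$, attained only at zero. The residual vector of the second block is an affine parametrization of the flat $Wy=z$ by $\mathbb R^d$. This flat meets the open cube, so the second block has deviation less than $1$. Every cadre lies within one block. Hence the first block is the only maximal cadre, and $T$ is a copy of $Q(W,z)$. ∎

**2.2.** We first bound $P(\mu)$ from above, and then construct sections with many vertices.

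**2.2.1. Lemma.** Let $\sigma$ be small, let $(W,z)$ be generic, and let $\mu=\beta\sqrt\sigma$ with $\sigma^{1/16}\le\beta\le2$. Then

$$P(\mu)\le(2\mu)^sg_s\exp(CsL\sigma^{1/8}).$$

**Proof.** (i) *Removing the long free columns.* Apply 1.3.1 with $\tau:=\sigma^{3/8}$. Let $H:=\{j\mid|w_j|^2>\tau\}$, so that $|H|\le s/\tau$, and let $S$ be its complement.

Condition on $J\cap H$ and let $t$ be its size. Project orthogonally along the span of the $w_j$ with $j\in J\cap H$. The image has dimension $r=\max(s-t,0)$. The projected columns $x_j$ satisfy the hypotheses of 1.3.2 with the same $\phi_j$, and $x_j=0$ on $J\cap H$.

If the random face meets the flat, then $\sum X_jx_j$ lies in a fixed translate of $\sum_{J\cap S}[-x_j,x_j]$.

(ii) *The conditional probability.* Suppose $r\ge1$ and put

$$\Lambda:=\sum_{J\cap S}|x_j|,\qquad\Lambda_0:=\mu\sqrt{rN}.$$

Since $\sum_S|x_j|^2\le r$, we have $\mathbb E\Lambda\le\Lambda_0$. Moreover $\Lambda_0\le2s$ and $r/\Lambda_0\le1/\beta$.

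Condition on all of $J$ and add the noise $\sqrt{\tau L}\,\zeta$. By 1.2.1(iii), with probability at least $1-\sigma$ its length is at most $L\sqrt{6\tau r}\le4\alpha_rLr\sqrt\tau$. By 1.3.2 and (4), the probability of meeting the flat is therefore at most

$$\frac{e^{3r\sigma+L\sqrt\tau\Lambda}}{(1-\sigma)(2\pi)^{r/2}}\;\omega_r\alpha_r^r\,(\Lambda+4Lr\sqrt\tau)^r.$$

Use $x^r\le\Lambda_0^r\,e^{rx/\Lambda_0-r}$ and $\sqrt\tau/\beta\le\sigma^{1/8}$. With $\lambda:=r/\Lambda_0+L\sqrt\tau$, the bound becomes

$$(2\mu)^rg_r\exp\big(\lambda\Lambda-r+CsL\sigma^{1/8}\big).$$

For $j\in S$ we have $\lambda|x_j|\le2\sigma^{1/8}$. Hence

$$\log\mathbb Ee^{\lambda\Lambda}\le\mu\sum_S(e^{\lambda|x_j|}-1)\le\lambda\Lambda_0(1+2\sigma^{1/8})\le r+CsL\sigma^{1/8}.$$

Given $J\cap H$, the probability is thus at most $(2\mu)^rg_r\exp(CsL\sigma^{1/8})$. This holds trivially for $r=0$ as well.

(iii) *Averaging.* By (3), $(2\mu)^rg_r\le(C/\beta)^t(2\mu)^sg_s$. Finally,

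$$\mathbb E(C/\beta)^t\le\exp(C\mu|H|/\beta)\le\exp(Cs\sigma^{1/8}).\qquad∎$$

**2.2.2. Lemma.** If $\sigma$ is small, then $F_0(N,s)\ge G(N,s)\,e^{-Cs\sqrt\sigma}$.

**Proof.** For an $s$-set $D$ of indices let $W_D$ be the corresponding square submatrix. Put $Y_D:=\sum_j\varepsilon_jw_j$, where the $\varepsilon_j$ are independent, uniform on $[-1,1]$ for $j\in D$, and fair signs otherwise.

For almost every $z$, the vertices of $Q(W,z)$ correspond to the $s$-faces of the cube whose images contain $z$. Averaging over $z$ with any probability density $\varphi$ therefore gives

$$F_0(N,s)\ge2^N\sum_D|\det W_D|\;\mathbb E\varphi(Y_D).\tag5$$

Let $\varphi$ be the centred Gaussian density with covariance $\nu I$, where $\nu:=\sigma^{-1/2}$. We average (5) over independent uniform unit vectors $w_j$. The mean distance of such a vector from a subspace of codimension $i$ is $\alpha_s/\alpha_i$. Thus

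$$\mathbb E|\det W_D|=\prod_{i=1}^s\frac{\alpha_s}{\alpha_i}=s!\,\omega_s(\alpha_s/2)^s.$$

Fix $W_D$ and write $Y_D=Y'+Y''$. Here $Y'$ is the sum of all, or all but one, of the terms outside $D$, so that it has an even number of terms. Then $\mathbb E|Y''|^2\le2s$. The symmetry of $Y'$ and Jensen's inequality give

$$\mathbb E\varphi(Y_D)\ge\mathbb Ee^{-|Y''|^2/(2\nu)}\;\mathbb E\varphi(Y')\ge e^{-s/\nu}\,\mathbb E\varphi(Y').$$

The characteristic function of a uniform unit vector is real and at least $1-|\xi|^2/(2s)$. Its even powers are nonnegative. With $p:=N+\nu s$, Fourier inversion gives

$$\mathbb E\varphi(Y')\ge(2\pi)^{-s}\int\Big(1-\frac{|\xi|^2}{2s}\Big)_+^pd\xi=\Big(\frac s{2\pi}\Big)^{s/2}\frac{\Gamma(p+1)}{\Gamma(p+1+s/2)}\ge\Big(\frac s{2\pi N(1+3\sqrt\sigma)}\Big)^{s/2}.$$

Insert these estimates in (5) and use $s!\binom Ns\ge N^s(1-\sigma)^s$. ∎

**2.2.3. Theorem.** For all $1\le s<N$,

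$$G(N,s)\,e^{-Cs\sigma^{1/2}}\le F_0^c(N,s)\le F_0(N,s)\le G(N,s)\,e^{Cs\sigma^{1/9}}.$$

**Proof.** If $\sigma$ is not small, then $G$, $F_0^c$ and $F_0$ all lie between $c^N$ and $C^N$, which suffices.

Let $\sigma$ be small. The lower bound follows from 1.1.2(ii) and from 2.2.2 applied with $N-1$. For the upper bound take a generic maximizer and $\mu=\sigma^{9/16}$. Then $(1-\mu^2)^{-d/2}\le e^{N\mu^2}=e^{s\sigma^{1/8}}$. Now combine (2) with 2.2.1, and use $L\sigma^{1/8}\le C\sigma^{1/9}$. ∎

**Remark.** For $s=1$ we get $G=2^N\sqrt{N/(2\pi)}$, in agreement with O'Neil's value $\lceil N/2\rceil\binom N{\lceil N/2\rceil}$. Brandenburg and Meroni [15, Conjecture 2] conjecture that a central flat always attains $F_0$. The theorem gives $F_0^c/F_0\to1$ for $s=o(N^{1/10})$.

**3.** This section treats faces of arbitrary dimension. Their images under $W$ can be so large that a uniform bound on the density no longer suffices. We shall use the Gaussian decay in 1.3.3 instead.

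**3.1.** That corollary concerns short columns only. The directions in which the short columns have little variance must therefore be handled separately.

**3.1.1. Lemma.** Let $\sigma$ be small, let $(W,z)$ be generic, and let $\mu=\beta\sqrt\sigma$ with $\sigma^{1/48}\le\beta\le2$. Put $R:=\beta\sqrt{2s/\pi}$ and $\epsilon:=L\sigma^{1/24}$. Then

$$P(\mu)\le\gamma_s(R)\,e^{C(1+\epsilon s)}.$$

**Proof.** Begin with step (i) of 2.2.1, keeping $\tau,H,S,t$ and $x_j$. Until the last step, all probabilities are conditional on $J\cap H$.

(i) *Splitting the space.* Put $\Sigma:=\sum_Sx_jx_j^T$ and $\kappa:=\sigma^{1/6}$. Let $U$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue less than $\kappa$. Put $u:=\dim U$, and now write $r:=\dim U^\perp$. Then $s-r\le t+u$.

Let $x_j'$ be the component of $x_j$ in $U$. Let $x_j''$ be its component in $U^\perp$, multiplied by $\Sigma^{-1/2}$. Then

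$$\sum_S|x_j'|^2\le\kappa u,\qquad\sum_Sx_j''x_j''^{\,T}=I,\qquad|x_j''|^2\le\tau':=\tau/\kappa=\sigma^{5/24}\quad(j\in S).$$

(ii) *Three likely events.* Each of the following fails with probability at most $\sigma^s$:

$$\sum_{J\cap S}|x_j''|\le\mu\sqrt{rN}+\epsilon\beta s,\qquad\sum_{J\cap S}|x_j'|\le2\beta s\sqrt\kappa,\qquad\Big|\sum_SX_jx_j'\Big|^2\le6L\kappa s.\tag6$$

The third is 1.2.1(iii). For the others we use Bernstein's inequality: a sum of independent variables in $[0,a]$, with mean at most $M$, exceeds its mean by $\theta M$ with probability at most $e^{-\theta^2M/(3a)}$, for $0<\theta\le1$. Take $(a,M,\theta)=(\sqrt{\tau'},\beta s,\epsilon)$ and $(\sqrt\tau,\beta s\sqrt\kappa,1)$. In both cases $\theta^2M/(3a)\ge Ls$.

By 1.2.1(ii) with $r=0$ we have $\sigma^s\le\gamma_s(R)$. So these failures contribute at most $3\gamma_s(R)$.

Fix $J$ satisfying the first two conditions, and put

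$$Z':=\sum_{J\cap S}[-x_j',x_j'],\qquad Z'':=\sum_{J\cap S}[-x_j'',x_j''].$$

If the random face meets the flat and the third condition holds, then both of the following events occur:

- $E'$: the sum $\sum_HX_jx_j'$ lies in a fixed translate of $Z'+B(\sqrt{6L\kappa s})$.
- $E''$: the sum $\sum_SX_jx_j''$ lies in a translate of $Z''$ determined by the signs in $H$.

The event $E'$ depends only on the signs in $H$.

(iii) *The event $E'$.* Let $u\ge1$. Apply 1.3.2 in $U$, with $\varepsilon_j=0$ for $j\in S$. Since $L\sum_S|x_j'|^2\le u$, the density is at most $C^u$. With probability at least $1/2$ the noise has length at most $\sqrt{2\tau Lu}\le\sqrt{2L\kappa s}$. By (4) and (6),

$$\mathbb P(E')\le2C^u\omega_u\Big(4s\sqrt{\kappa/u}+C\sqrt{L\kappa s}\Big)^u\le\Big(\frac{Cs\sqrt{L\kappa}}u\Big)^u.$$

For $u=0$ we read the last expression as $1$.

(iv) *The event $E''$.* Fix the signs in $H$, and first suppose $r\ge s/2$. Apply 1.3.3 to the $x_j''$, $j\in S$, with $\tau'$ in place of $\tau$. With probability at least $1/2$ the noise has length at most $\sqrt{2\tau'Lr}$. By (4) and (6), the set $Z''$ enlarged by this length has at most the volume of a ball of radius

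$$\alpha_r\big(\mu\sqrt{rN}+\epsilon\beta s\big)+\sqrt{2\tau'Lr}\le R\,(1+C/r+C\epsilon).$$

Also $L\sqrt{\tau'}\le\epsilon$ and $\sum_{J\cap S}|x_j''|\le4s$. By 1.2.1(i), the conditional probability of $E''$ is at most $\gamma_r(R)e^{C(1+\epsilon s)}$. By 1.2.1(ii) it is at most

$$(C/\beta)^{2(s-r)}\,\gamma_s(R)\,e^{C(1+\epsilon s)}.$$

This bound also holds for $r<s/2$, because $1\le(C/\beta)^s\gamma_s(R)$.

(v) *Conclusion.* Multiply the bounds in (iii) and (iv). Since $(x/u)^u\le e^x$ and $\sqrt{L\kappa}/\beta^2\le\epsilon$,

$$\mathbb P(E'\cap E'')\le(C/\beta)^{2t}\,\gamma_s(R)\,e^{C(1+\epsilon s)}.$$

Finally average over $J\cap H$, using

$$\mathbb E(C/\beta)^{2t}\le\exp(C\mu|H|/\beta^2)\le\exp(Cs\sigma^{1/8}/\beta)\le e^{C\epsilon s}.\qquad∎$$

**3.2.** We can now estimate all the face numbers.

**3.2.1. Theorem.** Formula (B) holds for all $1\le s<N$ and $0\le j\le d$, both for $F_j$ and for $F_j^c$.

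**Proof.** Put $R:=\ell\sqrt{2/(\pi N)}$. If $\sigma$ is not small, then $F_j$, $F_j^c$ and the main term of (B) all lie between $c^N$ and $C^N$. So let $\sigma$ be small, and put $\ell_0:=\sigma^{1/48}\sqrt{sN}$.

*First case: $\ell\le\ell_0$.* Here $R^2$ and $j^2/N$ are at most $s\sigma^{1/24}$. We have

$$\gamma_s(R)=\frac{\omega_sR^s}{(2\pi)^{s/2}}e^{O(R^2)},\qquad\binom N\ell\frac{\ell!}{(\ell-s)!}=\frac{N!}{d!}\binom dj,\qquad2^{-j}\binom dj=\binom{\lfloor d/2\rfloor}je^{O(j^2/N)}.$$

By (3), the main term of (B) therefore equals $\binom{\lfloor d/2\rfloor}jG(N,s)$ up to the permitted error.

For a generic pair, (1) and the convexity of $i\mapsto\binom ij$ give $f_j\ge\binom{\lfloor d/2\rfloor}jf_0$. Apply this with $N-1$ in place of $N$. Together with 2.2.2 and 1.1.2, it gives the lower bound for $F_j^c$.

For the upper bound take $\mu=2\ell_0/N$ in 1.1.4. For $i\ge\lfloor d/2\rfloor$ we have $\binom{i+1}j/\binom ij\le1+3j/N\le q$. Hence, for every $i$,

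$$\binom ij\le\binom{\lfloor d/2\rfloor}j\,q^{|i-d/2|+1}.$$

By (1), (2) and 2.2.1,

$$f_j\le2q\binom{\lfloor d/2\rfloor}jG(N,s)\exp\big(N\mu^2+CsL\sigma^{1/8}\big).$$

This suffices, since $N\mu^2=4s\sigma^{1/24}$.

*Second case: $\ell>\ell_0$.* Here $s/\ell\le\sigma^{23/48}$, so the factor $\ell!/((\ell-s)!\,\ell^s)$ is within the permitted error of $1$. Let $p_\ell$ be the fraction of the $\ell$-faces of the cube that a generic flat meets. We must compare its maximum with $\gamma_s(R)$.

If $\ell>2\sqrt{sN}$, Markov's inequality gives $\gamma_s(R)\ge1/2$, and the upper bound is trivial. Otherwise note that $p_\ell$ is nondecreasing in $\ell$, and that $\ell$ is a median of the binomial law with parameters $N$ and $\ell/N$. Thus $p_\ell\le2P(\ell/N)$, and 3.1.1 gives the upper bound.

For the lower bound let $z=0$ and let $W$ have independent standard Gaussian entries. The pair is almost surely generic. Fix an $\ell$-face with free coordinates $J$. The body $Z=\sum_J[-w_j,w_j]$ has support function $\sum_J|\theta\cdot w_j|$. The symmetrization and contraction inequalities [16] give, with fair signs $\varepsilon_j$,

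$$\mathbb E\sup_{|\theta|=1}\Big|\sum_J|\theta\cdot w_j|-\ell\sqrt{2/\pi}\Big|\le4\,\mathbb E\Big|\sum_J\varepsilon_jw_j\Big|\le4\sqrt{\ell s}.$$

So with probability at least $1/2$, the body $Z$ contains $B(\ell\sqrt{2/\pi}-8\sqrt{\ell s})$. The image of the centre of the face is independent of $Z$ and is Gaussian with covariance $(N-\ell)I$. Consequently

$$\mathbb Ep_\ell\ge\tfrac12\gamma_s\big(R(1-C\sqrt{s/\ell})\big)\ge\tfrac12\gamma_s(R)\,e^{-Cs\sqrt{s/\ell}}.\qquad∎$$

**4.** This section applies the results to centrally symmetric polytopes.

**4.1.** The polar of a $d$-polytope $\operatorname{conv}(\pm v_1,\dots,\pm v_N)$ is $\{x\mid|v_i\cdot x|\le1\text{ for all }i\}$. This is a central section of the $N$-cube, and every central section arises in this way. Hence, for $j<d$, the number $F_j^c(N,s)$ is the largest number of $(d-1-j)$-faces of a centrally symmetric $d$-polytope with at most $2N$ vertices. Theorems 2.2.3 and 3.2.1 estimate these maxima.

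Let $h_i$ be the coefficient of $x^i$ in $(1+x)^N(1-x)^{-s}$. Adin and Stanley proved that a centrally symmetric simplicial $(d-1)$-sphere with $2N$ vertices has at most

$$M(N,s):=\sum_{i=0}^dh_{\min(i,d-i)}$$

facets (see [3]). For $d\ge4$ this number is attained by a sphere [4].

**4.1.1. Theorem.** There are absolute constants $C$ and $\sigma_1>0$ such that, for $1\le s\le\sigma_1N$,

$$F_0^c(N,s)\le F_0(N,s)\le C\cdot0.8^s\,M(N,s).$$

**Proof.** We have

$$M(N,s)\ge\sum_{i\le d/2}h_i=\sum_{i\le d/2}\binom Ni\binom{\lfloor d/2\rfloor-i+s}s.$$

Keep the terms with $i=N/2-x$ and $0\le x-\sqrt{sN}/2\le\sigma^{-1/2}$. There are at least $\sigma^{-1/2}/2$ of them. In each, Stirling's formula bounds the first factor below by $c\,2^NN^{-1/2}e^{-s/2-Cs\sigma}$. The second factor is at least $(x-s)^s/s!$. Therefore

$$M(N,s)\ge\frac cs\,2^N\Big(\frac{eN}{4s}\Big)^{s/2}e^{-Cs\sqrt\sigma}.$$

By (3) and 2.2.3,

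$$F_0/M\le C\sqrt s\,(2/\pi)^{s/2}e^{Cs\sigma^{1/9}}.$$

Since $\sqrt{2/\pi}<0.8$, the result follows for $\sigma_1$ small enough. ∎

**Remark.** For fixed $s/N\le\sigma_1$, centrally symmetric polytopes thus have exponentially fewer facets, as $d\to\infty$, than the extremal centrally symmetric spheres. We have not proved this for larger values of $s/N$.

## References

[1] L.S. de Jong, *Discrete linear Chebyshev approximation*, T.H.-Report 72-WSK-02, Eindhoven, 1972.

[2] P.E. O'Neil, Hyperplane cuts of an $n$-cube, *Discrete Math.* 1 (1971).

[3] I. Novik, A tale of centrally symmetric polytopes and spheres, arXiv:1711.09310.

[4] I. Novik and H. Zheng, Highly neighborly centrally symmetric spheres, arXiv:1907.06115.

[5] Y. Lonke, On random sections of the cube, *Discrete Comput. Geom.* 23 (2000).

[6] D.L. Donoho, High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension, *Discrete Comput. Geom.* 35 (2006).

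[7] P. McMullen and G.C. Shephard, Diagrams for centrally symmetric polytopes, *Mathematika* 15 (1968).

[8] B. Grünbaum, *Convex Polytopes*, Wiley, 1967.

[9] P. McMullen, The maximum numbers of faces of a convex polytope, *Mathematika* 17 (1970).

[10] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, Cambridge University Press, 2014.

[11] G.D. Chakerian and P. Filliman, The measures of the projections of a cube, *Studia Sci. Math. Hungar.* 21 (1986).

[12] R.A. Maronna, Robust M-estimators of multivariate location and scatter, *Ann. Statist.* 4 (1976).

[13] K. Ball, Volumes of sections of cubes and related problems, *Lecture Notes in Math.* 1376, Springer, 1989.

[14] M. Rudelson and R. Vershynin, Small ball probabilities for linear images of high-dimensional distributions, *Int. Math. Res. Not.* (2015).

[15] M.-C. Brandenburg and C. Meroni, Combinatorics of slices of cubes, arXiv:2510.09265.

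[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
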